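# The Price of Double Exploration: An Almost-Everywhere Exact Regret Law for Parametric Probing Systems With a Unique Optimum

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user who probes channels one by one under unknown statistics must learn both which channels to sense and when to stop. We determine the optimal regret of this double exploration problem, including its constant. We treat any system that makes boundedly many adaptive observations per slot from independent exponential-family channels with bounded parameters, provided that the optimal strategy is unique for almost every parameter. The strategy set may be infinite, and no gap or curvature is assumed. At almost every parameter, every consistent policy has regret at least $(C_1+C_2-o(1))\log L$ over $L$ slots, and a single policy has regret at most $(C_1+C_2+o(1))\log L$. Here $C_1$, which can be infinite, is a Graves–Lai cost of ruling out unused channels, and $C_2$ is a Cramér–Rao cost of tuning the strategy in use. For sequential access to Rayleigh channels without recall, we verify the hypotheses, show that $C_1$ is finite, and compute $C_2$. It is positive whenever a slot allows two sensing steps, so the classical bound $C_1\log L$ is then not tight. When all $N$ channels fit in a slot, $C_1=0$ and $C_2=O(\log^4 N)$.**

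***Index Terms*—Opportunistic spectrum access, optimal stopping, online learning, instance-optimal regret.**

## I. Introduction

A radio can exploit short-term fading by probing several channels in turn and transmitting on the first one that is good enough. With known statistics, optimal stopping gives the best sensing order and access thresholds [2], [3]. Yang *et al.* [1] asked how to learn this sequential sensing, probing and accessing (*s*-SPA) strategy online. They called it a double exploration problem, since the user explores channel states within a slot and channel statistics across slots. In their simulations, the regret of an optimistic policy, IE-OSP, appeared logarithmic in time and sublinear in the number of channels. The best possible regret was left open.

For ordinary bandits, this question is settled by Lai and Robbins [4], and for finitely many control laws by Graves and Lai [5]. In those settings the optimal action is eventually identified, and the leading term of the regret is the cost of checking it. An access threshold, however, is a real number and is never identified exactly. Its error costs order $1/t$ in slot $t$, which is also logarithmic in total. The two tasks are coupled, because thresholds decide which channels are observed.

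This paper makes two contributions.

First, we prove a general law (Theorem 1). It covers probing systems with independent exponential-family channels, bounded parameters, boundedly many observations per slot, and an almost everywhere unique optimum. It gives matching upper and lower bounds

$$\rho(L)=(C_1+C_2+o(1))\log L$$

at almost every parameter. Logarithmic regret is achievable almost everywhere exactly when $C_1$ is finite almost everywhere. The proof needs no index rule and no other description of the optimal strategy.

Second, we evaluate the law for the Rayleigh model of [1], with parameters in a bounded range (Theorem 2). We obtain $C_2$ explicitly and bound it by a power of the logarithm of the number of sensing steps. We also show that, at almost every parameter, IE-OSP has linear regret if some channel does not fit in a slot. Polynomially shrinking its error level gives regret $\Omega(\log^2L)$ when a slot has at least two steps (Proposition 1).

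Section II reviews earlier work and Section III gives the model. Section IV defines the two costs. Section V presents the policy and proves the law, Section VI treats Rayleigh channels, and Section VII concludes.

## II. Related Work

### A. Learning to Probe and Stop

Li *et al.* [9] study online learning of sensing orders. Worst-case regret of order $\sqrt L$, up to logarithms, is known for prophet problems, Pandora's box and monotone stochastic optimization [10]–[15]. Ankirchner and Thiel [16] prove upper and lower bounds of logarithmic order for learning one stopping threshold in a Poisson search problem. Our subject is the exact constant at a fixed instance, when the observed channels and the stopping rule are both learned.

### B. Instance-Optimal Regret

The constant $C_1$ is an adaptation of the program of Graves and Lai [5]. Policies attaining that program in general models appear in [6]–[8], for finitely many actions or a positive minimum gap. We follow their pattern of estimating, exploring and testing. Our test statistic is the plug-in likelihood ratio of Robbins and Siegmund [21].

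Logarithmic costs of tuning a continuous control are known in adaptive design and regulation [17], [18] and in inventory control [19]. Our almost-everywhere lower bound on this cost uses Rissanen's coding argument [20], which we reprove in the form needed.

*Remark:* Each cost has precedents by itself. What is new, to our knowledge, is that the two add exactly, and that this holds without smoothness assumptions on the strategy set.

## III. System Model and Problem Formulation

There are $N$ channels. An observation of channel $i$ is a sample from a regular minimal exponential family with sufficient statistic $T_i$. We index the family by $\mu_i=\mathbb E T_i$. We write $p_{\mu_i}$ for the density, $\Sigma_i$ for the covariance of $T_i$, and $D_i$ for the Kullback–Leibler divergence. On compact sets, $D_i$ is smooth and

$$D_i(\mu_i,\mu_i+h)\ge c|h|^2,\qquad D_i(\mu_i,\mu_i+h)=\tfrac12h^\top\Sigma_i^{-1}h+O(|h|^3).\tag{1}$$

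The unknown $\mu$ lies in $\mathcal M=\prod_i\mathcal M_i\subset\mathbb R^d$. Each $\mathcal M_i$ is a known bounded open set whose closure lies in the mean-parameter space. "Almost every" (a.e.) refers to Lebesgue measure. For a set $S$ of channels, $\mu_S=(\mu_i)_{i\in S}$.

A *strategy* makes at most $K$ adaptively chosen observations in a slot, each a fresh independent sample. Its reward is a function of its observations and its own randomization. Equivalently, it reads entries from a table holding $K$ samples of each channel.

A *probing system* is any measurable family $\Pi$ of strategies with two properties:

1) The rewards are bounded in absolute value by one function of the table, whose second moment is locally bounded in $\mu$.
2) Each channel is observed with positive probability by some strategy.

**The *s*-SPA system.** Channel $i$ is idle with probability $\theta_i$. Its SNR $X_i$ is then exponential with mean $\gamma_i$, and $X_i=0$ when it is busy. Thus $T_i=(\mathbf 1\{X_i>0\},X_i)$ and $\mu_i=(\theta_i,\theta_i\gamma_i)$. We take $\theta_i\in(a,1-a)$ and $\gamma_i\in(\gamma_{\min},\gamma_{\max})$, with $a,\gamma_{\min}>0$.

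The user senses at most $K\le N$ distinct channels, without recall. Accessing channel $i$ at step $k$ earns $c_k\log(1+X_i)$, where $c_k=1-k\beta$ and $0<K\beta<1$. We allow all adaptive strategies.

**Regret.** Let $V(\mu,\pi)$ be the expected reward of $\pi$, and $q_i(\mu,\pi)$ its expected number of observations of channel $i$. Put $V^*(\mu)=\sup_\pi V(\mu,\pi)$ and $\Delta=V^*-V$. A *policy* chooses a strategy $\pi_t$ for each slot from the past, possibly at random, without knowing the horizon. Its regret is

$$\rho_\mu(L)=\mathbb E_\mu\sum_{t\le L}\Delta(\mu,\pi_t).$$

A policy is *consistent at $\mu$* if $\rho_\mu(L)=o(L^b)$ for all $b>0$. It is *consistent* if this holds at a.e. $\mu$. This is weaker than the usual requirement of consistency everywhere.

Unless stated otherwise, constants $c,C>0$ may depend on the system and on $\mu$.

**TABLE I: Main Notation**

| Symbol | Meaning |
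|---|---|
| $\mathcal P$, $\pi_\mu$ | strategy profiles, and the optimal one |
| $S(\mu)$ | channels observed by $\pi_\mu$ |
| $F(\mu)$ | channels observable at vanishing cost |
| $V_S$ | best value using only channels in $S$ |
| $J(\mu)$ | curvature of the loss from a parameter error |
| $B(\mu)$ | confusing parameters |
| $Y(\mu)$ | admissible prices for observations |

## IV. Understanding the Two Costs of Learning

### A. Optimal Strategies Under Perfect Statistics

Fix a product $\mathcal M^+$ of compact convex subsets of the mean spaces, with $\overline{\mathcal M}$ in its interior. The *profile* of a strategy is the tuple of functions $(V(\cdot,\pi),q_1(\cdot,\pi),\dots,q_N(\cdot,\pi))$ on $\mathcal M^+$. Let $\mathcal P$ be the closed convex hull of the profiles in the uniform norm. We also denote its elements by $\pi$.

*Lemma 1:* The elements of $\mathcal P$ have uniformly bounded and uniformly Lipschitz derivatives up to order two, so $\mathcal P$ is compact in $C^2$. The functions $q_i(\cdot,\pi)^{1/4}$ are uniformly Lipschitz. If $q_i(\cdot,\pi)$ vanishes at one point, then it vanishes identically and $V(\cdot,\pi)$ does not depend on $\mu_i$.

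*Proof:* First take a finite mixture of strategies. A derivative of $V$ or $q_i$ is the expectation of the reward or count times a polynomial in the sufficient statistics of the table. Cauchy–Schwarz bounds the derivatives up to order three. Hölder's inequality gives

$$|\nabla q_i|\le Cq_i^{3/4},\qquad |\nabla_{\mu_i}V|\le Cq_i^{1/2},\qquad q_i(\lambda,\pi)\le Cq_i(\mu,\pi)^{1/2}\ \text{ if }|\lambda-\mu|\le c.$$

The first uses the fourth moment of the score. The second uses that the score of the observed samples of channel $i$ has second moment $q_i\operatorname{tr}\Sigma_i^{-1}$. The third uses that likelihood ratios of nearby parameters are bounded in $L^2$.

By Arzelà–Ascoli, the stated regularity and these three bounds pass to the closure. Iterating the third along a segment propagates a zero of $q_i$. The second then gives the last claim. ∎

Let $S(\pi)=\{i:q_i(\cdot,\pi)\not\equiv0\}$ and

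$$V_S(\mu)=\max\{V(\mu,\pi):\pi\in\mathcal P,\ S(\pi)\subseteq S\},$$

with $\max\emptyset=-\infty$. Each finite $V_S$ is Lipschitz and depends only on $\mu_S$. It is also *semiconvex*: adding $C|\mu|^2$ makes it convex.

*Lemma 2 (Alexandrov's theorem [22, Thms. 13.2 and 13.51]):* If $f$ is semiconvex on an open convex set, then at a.e. $x$ there is a symmetric matrix $\nabla^2f(x)$ such that

$$f(x+h)=f(x)+\nabla f(x)\cdot h+\tfrac12h^\top\nabla^2f(x)h+o(|h|^2).$$

Moreover, $\nabla f(x+h)=\nabla f(x)+\nabla^2f(x)h+o(|h|)$ wherever $\nabla f(x+h)$ exists.

We make one structural assumption.

**Assumption U.** For a.e. $\mu\in\mathcal M$, exactly one $\pi_\mu\in\mathcal P$ maximizes $V(\mu,\cdot)$.

Call $\mu$ *regular* if its maximizer is unique and Lemma 2 applies at $\mu$ to every finite $V_S$. For such $\mu$, write $S=S(\mu)=S(\pi_\mu)$ and $q_i=q_i(\mu,\pi_\mu)$. Compactness and uniqueness give

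$$\Delta(\mu,\pi)\to0\iff\pi\to\pi_\mu,\qquad V_{S'}(\mu)<V^*(\mu)\ \text{ unless }S'\supseteq S.\tag{2}$$

Define

$$g(\mu,\pi)=\nabla V_S(\mu)-\nabla V(\mu,\pi),\qquad J=\nabla^2V_S(\mu)-\nabla^2V(\mu,\pi_\mu),$$

where the strategy is held fixed under differentiation. As $(h,\pi)\to(0,\pi_\mu)$,

$$V_S(\mu+h)-V(\mu+h,\pi)=\Delta(\mu,\pi)+g(\mu,\pi)\cdot h+\tfrac12h^\top Jh+o(|h|^2).\tag{3}$$

Taking $\pi=\pi_\mu$ shows that $g(\mu,\pi_\mu)=0$ and $J\succeq0$. The rows and columns of $J$ outside $S$ vanish.

### B. The Two Constants

The least regret needed to collect $n_i$ observations of each channel $i$, in expectation, is

$$\operatorname{cost}(n)=\inf\{w\Delta(\mu,\pi):w\ge0,\ \pi\in\mathcal P,\ wq(\mu,\pi)\ge n\}.$$

This function on $\mathbb R^N$ is finite, monotone, convex and positively homogeneous. It is therefore the maximum of its linear minorants, which gives

$$\operatorname{cost}(n)=\max_{y\in Y(\mu)}y\cdot n,\qquad Y(\mu)=\{y\ge0:\ y\cdot q(\mu,\pi)\le\Delta(\mu,\pi)\ \ \forall\pi\in\mathcal P\}.\tag{4}$$

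Let $F=F(\mu)=\{i:\operatorname{cost}(e_i)=0\}$, where $e_i$ is the $i$th unit vector. Then $F\supseteq S$. The confusing parameters are

$$B(\mu)=\{\lambda\in\mathcal M:\lambda_F=\mu_F,\ V^*(\lambda)>V^*(\mu)\}.$$

With $\inf\emptyset=\infty$, and $J_{ii}$ the diagonal block of channel $i$, define

$$C_1(\mu)=\inf\Big\{\operatorname{cost}(n):n\ge0,\ \sum_{i\notin F}n_iD_i(\mu_i,\lambda_i)\ge1\ \ \forall\lambda\in B(\mu)\Big\},\tag{5}$$

$$C_2(\mu)=\frac12\sum_{i\in S}\frac{\operatorname{tr}(J_{ii}\Sigma_i)}{q_i}=\frac12\operatorname{tr}(JW).\tag{6}$$

Here $W$ is block diagonal, with blocks $\Sigma_i/q_i$ on $S$ and zero elsewhere. The constant $C_2$ is finite at every regular point. The constant $C_1$ is finite whenever $B(\mu)$ stays away from $\mu$.

### C. Challenges

1) A slightly mistuned strategy might observe unused channels, so that one loss pays for both tasks. We show that this saves nothing at a Lebesgue density point.
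2) The objects $S$, $J$, $B$ and $C_1$ need not be continuous in $\mu$. A policy therefore cannot simply solve (5) at an estimate. Ours tests only against parameters that improve the value by more than a slowly vanishing tolerance.

## V. The Certify-and-Track Policy

### A. Algorithm Description

The policy alternates between *exploration rounds* and *tracking slots*, and keeps their data separate. From either data set, $\mu_i$ is estimated by a point of $\overline{\mathcal M_i}$ nearest to the sample mean of $T_i$. With no data, the estimate is arbitrary. Fix a mixture $\pi^\circ$ that observes every channel with positive probability. Set

$$m_r=\lceil(r+1)^{1/10}\rceil,\qquad b_t=\log t+2\log\log(t+2).$$

**Tolerances.** Let

$$\varphi(\mu,m,k)=\min\{m\Delta(\mu,\pi):mq_i(\mu,\pi)\ge k\ \ \forall i\in F(\mu)\}.$$

Mixing with $\pi_\mu$ shows that $\varphi$ is nonincreasing in $m$. By the definition of $F$, it tends to $0$ as $m\to\infty$. For each $k$, choose $m$ so large that $\{\mu:\varphi(\mu,m,k)>1/k\}$ has measure at most $2^{-k}$. Borel–Cantelli then gives a function $\omega(m)\uparrow\infty$ such that

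$$\varphi(\mu,m,\omega(m))\to0\quad\text{for a.e. }\mu.\tag{7}$$

Choose $\varepsilon_r\downarrow0$ so slowly that $\varepsilon_r\ge1/\log(r+2)$ and $\varepsilon_{r^2}^2\,\omega(m_r/2)\to\infty$. This sequence depends only on the system.

**The test.** Define

$$\operatorname{Alt}(S,x,\varepsilon)=\{\lambda\in\mathcal M:\ |\lambda_S-x_S|>\varepsilon\ \text{ or }\ V^*(\lambda)-V_S(\lambda)>\varepsilon\}.$$

After $r$ rounds, let $\hat\mu_r$ be the exploration estimate. Let $\hat S_r$ maximize $V_S(\hat\mu_r)-|S|\sqrt{\varepsilon_r}$. Put $Z_0=-\infty$ and

$$Z_r=\inf_{\lambda\in\operatorname{Alt}(\hat S_r,\hat\mu_r,\varepsilon_r)}\ \sum_{s=1}^r\ \sum_{(i,X)\text{ observed in round }s}\log\frac{p_{\hat\mu_{s-1,i}}(X)}{p_{\lambda_i}(X)}.$$

Also write $I_r(x,\pi,\lambda)=m_r\sum_iq_i(x,\pi)D_i(x_i,\lambda_i)$.

**The policy.** Suppose that at slot $t$ exactly $r$ rounds are complete and none is in progress.

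1) If $r<\sqrt{\log t}$ or $Z_r<b_t$, run round $r+1$. Choose $\pi\in\mathcal P$ to minimize $\Delta(\hat\mu_r,\pi)$ subject to
$$I_r(\hat\mu_r,\pi,\lambda)\ge1\qquad\forall\lambda\in\operatorname{Alt}(\hat S_r,\hat\mu_r,\varepsilon_{r^2}/2).\tag{8}$$
Take $\pi=\pi^\circ$ if (8) is infeasible. Play $\pi$ for $m_r$ slots. If $r+1$ is a perfect square, add one slot of $\pi^\circ$.

2) Otherwise, track. Let $\tilde\mu$ be the tracking estimate. If it differs from $\hat\mu_r$ by more than $2\varepsilon_r$ on $\hat S_r$, replace it by $\hat\mu_r$. Play a profile $\pi$ with $S(\pi)\subseteq\hat S_r$ that attains $V_{\hat S_r}(\tilde\mu)$.

All optimizers are selected measurably. To play an element of $\mathcal P$ in slot $t$, use a finite mixture of strategies whose profile is within $t^{-2}$ of it. The resulting errors in expected rewards and counts are summable, so we omit them.

### B. Regret Analysis

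**Theorem 1:** Consider a probing system as in Section III that satisfies Assumption U.

(a) For a.e. $\mu$, Certify-and-Track satisfies
$$\limsup_{L\to\infty}\frac{\rho_\mu(L)}{\log L}\le C_1(\mu)+C_2(\mu).$$

(b) Every consistent policy satisfies, for a.e. $\mu$,
$$\liminf_{L\to\infty}\frac{\rho_\mu(L)}{\log L}\ge C_1(\mu)+C_2(\mu).$$

Hence logarithmic regret at a.e. $\mu$ is achievable if and only if $C_1<\infty$ a.e. In that case $C_1+C_2$ is the optimal constant.

For part (a), fix a regular $\mu$ that satisfies (7) and has $C_1<\infty$. Call a probability *negligible in $r$* if it is $O(e^{-r^c})$.

*Lemma 3:* The expected regret of round $r$ is at most $C_1+o(1)$. For each $\eta>0$, $\Pr(Z_r<(1-\eta)r)$ is negligible in $r$.

*Proof:* **Accuracy.** The first $r$ rounds include $\lfloor\sqrt r\rfloor$ extra plays of $\pi^\circ$. So, up to a negligible probability, every channel has at least $c\sqrt r$ exploration samples. Successive samples of a channel are i.i.d. and have exponential moments. By Bernstein's inequality and a union bound over sample sizes, the event

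$$G_r=\{|\hat\mu_r-\mu|\le r^{-1/6}\}$$

fails with negligible probability.

On $G_r$, for large $r$, we have $\hat S_r=S$. Indeed, a set not containing $S$ loses a constant by (2). A strict superset gains only $O(r^{-1/6})$, which is less than $\sqrt{\varepsilon_r}$.

**A comparison plan.** Fix $\eta>0$. Choose $(w,\pi')$ such that $wq(\mu,\pi')$ is feasible in (5) and $w\Delta(\mu,\pi')\le C_1+\eta$. For large $r$, form a mixture $\bar\pi$ with:

- weight $(1+\eta)w/m_r$ on $\pi'$;
- weight $1/2$ on a minimizer for $\varphi(\mu,m_r/2,\omega(m_r/2))$;
- the remaining weight on $\pi_\mu$.

Then $m_r\Delta(\mu,\bar\pi)\le(1+\eta)(C_1+\eta)+o(1)$.

Put $\varepsilon=\varepsilon_{r^2}/2$. We claim that, on $G_r$, every $\lambda\in\operatorname{Alt}(S,\hat\mu_r,\varepsilon)$ has $I_r(\mu,\bar\pi,\lambda)\ge1+\eta$. Let $c_0$ be a small constant.

If $|\lambda_F-\mu_F|>c_0\varepsilon$, then by (1) the second component contributes at least $c\varepsilon^2\omega(m_r/2)$, which tends to infinity.

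Otherwise $|\lambda_S-\hat\mu_{r,S}|\le\varepsilon$, so $V^*(\lambda)-V_S(\lambda)>\varepsilon$. Replace $\lambda_F$ by $\mu_F$ to obtain $\lambda'$. Lipschitz continuity gives $V^*(\lambda')>V_S(\lambda')=V^*(\mu)$. Thus $\lambda'\in B(\mu)$, and the first component contributes at least $1+\eta$.

**Cost.** On $G_r$, exchanging $\mu$ and $\hat\mu_r$ changes $I_r$ and $m_r\Delta$ by $O(m_rr^{-1/6})=o(1)$, uniformly in $\pi$ and $\lambda$. So $\bar\pi$ is feasible in (8). Since $\eta$ is arbitrary, the chosen plan has true regret at most $C_1+o(1)$. It also satisfies $I_r(\mu,\pi,\lambda)\ge1-o(1)$ on the set in (8).

The complement of $G_r$ adds $o(1)$ to the expected regret. This proves the first claim for the planned slots, which is the sense in which we use it. The extra plays of $\pi^\circ$ cost $O(\sqrt r)$ in the first $r$ rounds and are counted separately.

**Evidence.** Suppose $G_s$ holds for all $\sqrt r\le s\le r$. For large $r$, and for these $s$,

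$$\operatorname{Alt}(S,\hat\mu_r,\varepsilon_r)\subseteq\operatorname{Alt}(S,\hat\mu_s,\varepsilon_{s^2}/2),$$

because $\varepsilon_{s^2}\le\varepsilon_r$ and $|\hat\mu_s-\hat\mu_r|\le2r^{-1/12}\le\varepsilon_r/2$.

For fixed $\lambda$, an observation of channel $i$ in round $s+1$ adds conditional mean

$$D_i(\mu_i,\lambda_i)-D_i(\mu_i,\hat\mu_{s,i})$$

to the sum defining $Z_r$. Each round with $\sqrt r\le s<r$ therefore adds conditional mean at least $1-o(1)$, uniformly over $\operatorname{Alt}(S,\hat\mu_r,\varepsilon_r)$. Earlier rounds subtract at most $O(\sqrt r\,m_r)=o(r)$.

Log-likelihood ratios are affine in $T_i$. Hence the centered sum is a linear combination of finitely many martingales that do not depend on $\lambda$, with coefficients bounded uniformly in $\lambda$. Each martingale has $O(r^{11/10})$ conditionally subexponential increments. By Bernstein's inequality, each is at most $r^{2/3}$ in absolute value except with negligible probability. This proves the second claim. ∎

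*Lemma 4:* The tracking slots up to $L$ have expected regret at most $(C_2+o(1))\log L$.

*Proof:* **Validity of the test.** Call a tracking slot *misled* if $\mu\in\operatorname{Alt}(\hat S_r,\hat\mu_r,\varepsilon_r)$. At $\lambda=\mu$, the exponential of the sum defining $Z_r$ is a nonnegative martingale of mean one. By Ville's inequality,

$$\Pr(\text{some slot}\ge t\text{ is misled})\le e^{-b_t}=\frac1{t\log^2(t+2)}.\tag{9}$$

Consider a late tracking slot that is not misled. Since $r\ge\sqrt{\log t}$, the tolerance $\varepsilon_r$ is small, and (2) gives $\hat S_r\supseteq S$. Also $\hat\mu_r$ is within $\varepsilon_r$ of $\mu$ on $\hat S_r$. Consequently,

$$V_{\hat S_r}(\hat\mu_r)-V_S(\hat\mu_r)\le C\varepsilon_r<\sqrt{\varepsilon_r},$$

which forces $\hat S_r=S$. The estimate used is within $3\varepsilon_r$ of $\mu$ on $S$. By (2), the profiles played in such slots tend to $\pi_\mu$, uniformly as $t\to\infty$.

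**Loss from an estimation error.** Let $\pi$ attain $V_S(\mu+h)$, with $S(\pi)\subseteq S$. The left side of (3) is zero at $h$ and nonnegative at $(1+b)h$, for any fixed $b>0$. Eliminating $g\cdot h$ gives

$$\Delta(\mu,\pi)\le\tfrac{1+b}2h^\top Jh+o(|h|^2).$$

As $b$ is arbitrary,

$$\Delta(\mu,\pi)\le\tfrac12h^\top Jh+o(|h|^2).\tag{10}$$

**Size of the error.** Let $n_i$ count the tracking samples of channel $i$ before slot $t$. Let $M_i$ be the sum of $T_i-\mu_i$ over those samples. Fix a small $\eta>0$. Except with probability $O_\eta(1/(t\log^2t))$, all of the following hold:

- No slot in $[\eta t,t]$ is misled, by (9).
- At most $\sqrt t$ slots have explored, by Lemma 3 with $r=\lfloor t^{1/3}\rfloor$.
- For $i\in S$, $|n_i/t-q_i|\le C\eta$ and $|M_i|\le t^{2/3}$. This follows from the first two items, convergence of the played profiles, and martingale concentration.

On this event, the sample means on $S$ are within $O(t^{-1/3})$ of $\mu_S$. For large $t$ they are neither projected nor replaced, since $\varepsilon_r\ge1/\log(t+2)$. The estimation error is therefore $h_i=M_i/n_i$.

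Put $z_i=M_i/(q_it)$ on $S$ and $z_i=0$ elsewhere. By (10), the tracking loss on this event is at most the nonnegative quantity

$$\tfrac12z^\top Jz+C\eta|z|^2.$$

Each observation updates only one $M_i$, so these martingales are orthogonal. Moreover, $\mathbb EM_iM_i^\top=(\mathbb En_i)\Sigma_i$, and $\mathbb En_i\le(q_i+C\eta)t$. The expected tracking loss in slot $t$ is thus at most

$$\frac{C_2+C\eta}{t}+O_\eta\Big(\frac1{t\log^2t}\Big).$$

Sum over $t$ and let $\eta\to0$. ∎

*Proof of Theorem 1(a):* Round $r+1$ starts by slot $L$ only if $r<\sqrt{\log L}$ or $Z_r<b_L$. By Lemma 3, the rounds with $r\le b_L/(1-\eta)$ cost at most

$$\frac{(C_1+o(1))\log L}{1-\eta}+O(\sqrt{\log L}),$$

including the extra plays of $\pi^\circ$. Later rounds cost at most $C\sum_rm_r\Pr(Z_r<(1-\eta)r)=O(1)$. Add Lemma 4 and let $\eta\to0$. ∎

### C. The Matching Lower Bound

The first lemma separates the two costs within a single slot.

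*Lemma 5:* For a.e. $\mu$, every rational $y\in Y(\mu)$ and every $\varepsilon\in(0,1)$, there is a neighborhood $U$ of $\pi_\mu$ such that every $\pi\in\mathcal P$ satisfies

$$\Delta(\mu,\pi)\ge(1-\varepsilon)\,y\cdot q(\mu,\pi)+\tfrac12\mathbf 1_U(\pi)\,g^\top(J+\varepsilon I)^{-1}g,\tag{11}$$

where $g=g(\mu,\pi)$ and $I$ is the identity matrix.

*Proof:* For a channel set $S$ and rational $y\ge0$, consider the relatively closed set

$$E_{S,y}=\{\lambda\in\mathcal M:\ y\cdot q(\lambda,\pi)\le V_S(\lambda)-V(\lambda,\pi)\ \ \forall\pi\in\mathcal P\}.$$

There are countably many such sets. So a.e. $\mu$ is regular and is a Lebesgue density point of each one that contains it.

Take $S=S(\mu)$ and a rational $y\in Y(\mu)$. Then $\mu\in E_{S,y}$, and density implies $\operatorname{dist}(\mu+h,E_{S,y})=o(|h|)$.

Set $h=-(J+\varepsilon I)^{-1}g$. This tends to zero as $\pi\to\pi_\mu$, and $|g|\le C|h|$. Choose $h'=h+o(|h|)$ with $\mu+h'\in E_{S,y}$. By (3),

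$$\begin{aligned}y\cdot q(\mu+h',\pi)&\le\Delta(\mu,\pi)+g\cdot h+\tfrac12h^\top Jh+o(|h|^2)\\&=\Delta(\mu,\pi)-\tfrac12g^\top(J+\varepsilon I)^{-1}g-\big(\tfrac\varepsilon2-o(1)\big)|h|^2.\end{aligned}$$

Since $q_i^{1/4}$ is Lipschitz,

$$q_i(\mu+h',\pi)\ge(1-\varepsilon)q_i(\mu,\pi)-C_\varepsilon|h|^4.$$

This proves (11) on a small neighborhood $U$. Outside $U$, it follows from $y\in Y(\mu)$. ∎

From now on, fix a consistent policy and write $g_t=g(\mu,\pi_t)$.

*Lemma 6:* For a.e. $\mu$, every $u\in\mathbb Q^d$, every $\eta>0$ and every neighborhood $U$ of $\pi_\mu$,

$$\liminf_{L\to\infty}\frac{\mathbb E_\mu\sum_{t\le L}\mathbf 1_U(\pi_t)(u\cdot g_t)^2+\eta\rho_\mu(L)}{\log L}\ge u^\top JWJu.\tag{12}$$

*Proof:* Fix $S$, rational $u$ and $\eta$, a rational radius $\varrho>0$, and a nonzero rational vector $v$ supported on $S$. If $S$ is empty, there is nothing to prove. Let $\Psi(\mu)$ be the left side of (12) when $U$ is the $C^2$ ball of radius $\varrho$ about $\pi_\mu$. Put

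$$\kappa(\mu)=u^\top Jv,\qquad \iota(\mu)=\sum_{i\in S}q_i\,v_i^\top\Sigma_i^{-1}v_i>0.$$

The supremum of $\kappa^2/\iota$ over $v$ is $u^\top JWJu$. By countability, it suffices to prove $\Psi\ge\kappa^2/\iota$ a.e. on $\{S(\mu)=S\}$.

**Restriction to a line.** Suppose this fails. By the theorems of Lusin and Egorov, there are $\varepsilon\in(0,1/5)$ and a compact set $E\subseteq\{S(\mu)=S\}$ of positive measure such that:

- its points are regular, and the policy is consistent at each;
- $\kappa\ne0$ and $\Psi\le(1-5\varepsilon)\kappa^2/\iota$ on $E$;
- $\pi_\mu$ and $\nabla^2V_S$ are continuous on $E$;
- the gradient expansion in Lemma 2 is uniform over pairs of points of $E$.

By Fubini, there is a line $\mu^s=\mu^0+sv$, with $\mu^0\in E$, such that

$$A=\{s\in[-\delta,\delta]:\mu^s\in E\}$$

has positive length for every $\delta>0$. Write $\kappa$ and $\iota$ for their values at $\mu^0$.

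Choose a small open ball $U_0$ about $\pi_{\mu^0}$, of radius at most $\varrho/2$, and then a small $\delta$. For $\pi\in U_0$, the uniform expansion and (1) give

$$|u\cdot g(\mu^s,\pi)-u\cdot g(\mu^{s'},\pi)|\ge(1-\varepsilon)|\kappa||s-s'|\qquad(s,s'\in A),\tag{13}$$

$$\sum_iq_i(\mu^s,\pi)D_i(\mu_i^s,\mu_i^{s'})\le\tfrac{1+\varepsilon}2\,\iota\,(s-s')^2\qquad(|s|,|s'|\le\delta).\tag{14}$$

For $\pi\notin U_0$, the left side of (14) is at most $C\delta^2$. By (2), we also have $\Delta(\mu^s,\pi)\ge c_0$ there, where $c_0>0$ does not depend on small $\delta$. Finally, $U_0$ lies in the $\varrho$-ball about $\pi_{\mu^s}$ for every $s\in A$.

**A strategy defines an estimator.** For $\pi\in U_0$, the compact intervals

$$\{x\in[-\delta,\delta]:(1-\varepsilon)|\kappa||x-s|\le|u\cdot g(\mu^s,\pi)|\},\qquad s\in A,$$

intersect pairwise by (13). Hence they have a common point. Let $\hat s(\pi)$ be the smallest one, and put $\hat s(\pi)=0$ outside $U_0$.

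Let $P_s^L$ be the law of the first $L$ slots under $\mu^s$. Let $Q^L$ be the law obtained from the same policy when slot $t$ uses parameter $\mu^{\hat s(\pi_t)}$. This law does not depend on $s$. For $\delta$ small enough and $s\in A$, the chain rule gives

$$\operatorname{KL}(P_s^L\|Q^L)\le\frac{(1+\varepsilon)\iota}{2(1-\varepsilon)^2\kappa^2}\Big[\mathbb E_{\mu^s}\sum_{t\le L}\mathbf 1_{U_0}(\pi_t)(u\cdot g_t)^2+\eta\rho_{\mu^s}(L)\Big].\tag{15}$$

**The coding bound.** Choose $i$ with $v_i\ne0$, and $b\in(0,1/2)$. Let $H_s$ be the event that the sample mean of $T_i$ after $L$ slots exists and is within $L^{-b}$ of $\mu_i^s$.

For $s\in A$, sublinear regret and (2) imply that the number of samples of channel $i$, divided by $L$, tends in probability to a positive constant. The law of the iterated logarithm then gives $P_s^L(H_s)\to1$.

On the other hand, $\int Q^L(H_s)\,ds\le CL^{-b}$. So the set of $s$ with $Q^L(H_s)>L^{-b}\log^2L$ has length $O(1/\log^2L)$. Apply Borel–Cantelli along $L=2^k$. For a.e. $s\in A$, data processing gives

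$$\operatorname{KL}(P_s^L\|Q^L)\ge P_s^L(H_s)\log\frac1{Q^L(H_s)}-\log2\ge(b-o(1))\log L.$$

The divergence is nondecreasing in $L$, so the final bound holds along all integers.

Let $b\uparrow1/2$ along a sequence. Then (15) gives $\Psi(\mu^s)\ge(1-3\varepsilon)\kappa^2/\iota$ for a.e. $s\in A$. For small $\delta$, this contradicts the choice of $E$. ∎

*Proof of Theorem 1(b):* Take a regular $\mu$ at which the policy is consistent and Lemmas 5 and 6 hold. By Fubini, we may also assume that, for every channel set $T$, the policy is consistent at a.e. point of the fiber $\{\lambda:\lambda_T=\mu_T\}$.

Suppose $\rho_\mu(L)/\log L\to\rho_\infty<\infty$ along a subsequence. Let $N_i(L)$ count all observations of channel $i$. For $i\notin F$, (4) supplies a price vector with $y_i>0$, so $\mathbb EN_i(L)\le\rho_\mu(L)/y_i$. Pass to a further subsequence on which

$$\mathbb EN_i(L)/\log L\to n_i\qquad(i\notin F).$$

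Put $n_i=0$ on $F$.

We first show that $n$ is feasible in (5), by the change of measure of [4], [5]. Let $\lambda\in B(\mu)$ be a point of consistency. Then

$$\Delta(\lambda,\pi_\mu)=V^*(\lambda)-V^*(\mu)>0.$$

So there is a neighborhood of $\pi_\mu$ on which $\Delta(\lambda,\cdot)\ge c$, and outside which $\Delta(\mu,\cdot)\ge c$. The event that at least half of the first $L$ strategies lie in it has probability $1-o(1)$ under $\mu$. Under $\lambda$, its probability is at most $L^{-1+o(1)}$. Data processing yields

$$\sum_{i\notin F}n_iD_i(\mu_i,\lambda_i)\ge1.$$

The set $B(\mu)$ is open in its fiber, so such $\lambda$ are dense in it. By continuity, $n$ is feasible, and $\operatorname{cost}(n)\ge C_1$.

Now fix a rational $y\in Y(\mu)$ and $\varepsilon\in(0,1)$. Take rational vectors $u_1,\dots,u_d$ with $\sum_ku_ku_k^\top\preceq(J+\varepsilon I)^{-1}$. Sum (11) over slots and apply (12) to each $u_k$:

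$$\Big(1+\frac{d\eta}2\Big)\rho_\infty\ge(1-\varepsilon)\,y\cdot n+\frac12\sum_ku_k^\top JWJu_k.$$

Let $\eta\to0$, then $\sum_ku_ku_k^\top\to(J+\varepsilon I)^{-1}$, and then $\varepsilon\to0$. Since $J(J+\varepsilon I)^{-1}J\to J$, we obtain

$$\rho_\infty\ge y\cdot n+C_2.$$

Rational points are dense in $Y(\mu)$, because decreasing a coordinate toward zero preserves membership. By (4), $\rho_\infty\ge\operatorname{cost}(n)+C_2\ge C_1+C_2$. ∎

## VI. Performance Evaluation for Rayleigh Channels

### A. The Optimal Constant

For a fixed sensing order, label the channels by their positions. The stopping recursion of [1]–[3] is $\Lambda_{K+1}=0$ and

$$\Gamma_k=e^{\Lambda_{k+1}/c_k}-1,\qquad G_k=c_k\int_{\Gamma_k}^\infty\frac{e^{-x/\gamma_k}}{1+x}\,dx,\qquad\Lambda_k=\Lambda_{k+1}+\theta_kG_k.\tag{16}$$

The order has value $\Lambda_1$, and the user accesses at step $k$ if the SNR exceeds $\Gamma_k$. The conditional acceptance probability and the probability of reaching step $k$ are

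$$p_k=\theta_ke^{-\Gamma_k/\gamma_k},\qquad R_k=\prod_{l<k}(1-p_l).$$

Also define

$$f_k=\frac{p_k(1+\Gamma_k)}{c_k\gamma_k},\qquad \sigma_k^2=\theta_k(1-\theta_k)G_k^2+\theta_k\Big(\frac{c_k}{\gamma_k}\int_{\Gamma_k}^\infty\frac{xe^{-x/\gamma_k}}{1+x}\,dx\Big)^2.$$

**Theorem 2:** The *s*-SPA system of Section III satisfies Assumption U. For a.e. parameter:

(a) $C_1<\infty$, and $C_1=0$ if $N=K$.

(b) Along the optimal order,
$$C_2=\frac12\sum_{k=1}^{K-1}\frac{R_kf_k}{R_{k+1}^2}\sum_{l=k+1}^KR_l\sigma_l^2.\tag{17}$$
In particular, $C_2>0$ if $K\ge2$.

(c) $C_2\le C(1+\log K)^4$, where $C$ depends only on $a$, $\gamma_{\min}$ and $\gamma_{\max}$.

*Proof:* **Uniqueness and (a).** By (16), the value of each order is real analytic on $(0,1)^N\times(0,\infty)^N$. Different orders have different value functions. To see this, choose a channel that they place differently and let all other idle probabilities tend to zero. The limiting values have different factors $c_k$, with factor zero if the channel is omitted. Hence ties form a null set.

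Fix a parameter with a unique best order. Dynamic programming over the set of sensed channels shows that this order, with thresholds (16), is optimal among adaptive strategies. It also expresses $\Delta(\mu,\pi)$ as the expected sum of the Bellman losses of the decisions of $\pi$.

A first departure from the order loses at least a positive constant. A wrong access decision loses $|c_k\log(1+X_k)-\Lambda_{k+1}|$. This is almost surely positive, except on a busy channel at step $K$, where the decision has no effect.

Thus $\Delta(\mu,\pi)\to0$ forces the probability of a relevant deviation to zero. This holds under $\mu$, and by absolute continuity under every parameter. The profiles converge, which proves Assumption U.

The same order remains optimal near $\mu$, and all its positions are reached with positive probability. So $B(\mu)$ stays away from $\mu$, and it is empty when $N=K$.

**(b).** The number $f_k$ is the density of the step-$k$ reward at $\Lambda_{k+1}$. Use the optimal order, but with nearby reward thresholds $z_k$ for $k<K$. The Bellman losses give

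$$\Delta=\Big(\frac12+o(1)\Big)\sum_{k<K}R_kf_k(z_k-\Lambda_{k+1})^2.\tag{18}$$

Apply this at $\mu+h$, with the thresholds of $\mu$, and compare with (3). We get

$$J=\sum_{k<K}R_kf_k\,\nabla\Lambda_{k+1}\nabla\Lambda_{k+1}^\top.$$

For $l>k$, the gradient of $\Lambda_{k+1}$ in the parameters of channel $l$ is $(R_l/R_{k+1})\nabla(\theta_lG_l)$, with $\Gamma_l$ held fixed. In coordinates $(\theta,\gamma)$, the inverse Fisher information of one observation is

$$\operatorname{diag}\big(\theta(1-\theta),\ \gamma^2/\theta\big).$$

Its quadratic form at $\nabla(\theta_lG_l)$ is $\sigma_l^2$. Since $q_l=R_l$, substitution in (6) gives (17).

**(c).** In this part, constants depend only on $a$, $\gamma_{\min}$ and $\gamma_{\max}$. Put $\ell=1+\log K$. By Jensen's inequality,

$$\Lambda_k/c_k\le\mathbb E\max_{l\le K}\log(1+X_l)\le\log(1+\gamma_{\max}\ell).$$

Hence $\Gamma_k\le C\ell$. The defining integrals then give

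$$f_k\le C\ell p_k/c_k,\qquad\sigma_l^2\le Cc_l^2p_l,\qquad p_l\le C\ell\,\theta_lG_l/c_l.$$

Since $1-p_k\ge a$,

$$\sum_{k<l}\frac{R_kp_k}{R_{k+1}^2}\le\frac1a\sum_{k<l}\Big(\frac1{R_{k+1}}-\frac1{R_k}\Big)\le\frac1{aR_l}.$$

Using $c_l^2\le c_k$ for $l>k$ in (17), we obtain $C_2\le C\ell\sum_lp_l$. Summation by parts gives

$$\sum_l\frac{\theta_lG_l}{c_l}=\frac{\Lambda_1}{c_1}+\sum_{l=2}^K\frac{\Lambda_l}{c_l}\,\frac{\beta}{c_{l-1}}\le C\ell^2,$$

because $\beta/c_{l-1}\le1/(K-l+1)$. Therefore $\sum_lp_l\le C\ell^3$, and (c) follows. ∎

### B. Comparison With IE-OSP

After probing each channel once, IE-OSP [1] plays the optimal strategy for the upper bounds

$$\theta_i^u=\min\Big\{1,\hat\theta_i+\sqrt{\tfrac{\log(1/\delta)}{2n_i^s}}\Big\},\qquad\gamma_i^u=\min\Big\{q_{\max},\hat\gamma_i+q_{\max}\sqrt{\tfrac{\log(1/\delta)}{2n_i^p}}\Big\}.$$

Here $n_i^s$ and $n_i^p$ count senses and probes. We take the constant $q_{\max}$ larger than $\gamma_{\max}$.

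*Proposition 1:* Fix an *s*-SPA parameter with a unique best order. If $N>K$ and $\delta$ is fixed, IE-OSP has regret $\Omega(L)$. If $K\ge2$ and slot $t$ uses $\delta=t^{-b}$, with $b>0$, it has regret $\Omega(\log^2L)$.

*Proof:* For the first claim, choose a channel $i$ in the best order and a large integer $n$. With positive probability, both of the following hold:

- The sample sequence of channel $i$ begins with one idle state and then $n$ busy states.
- All running averages of the other channels stay above half their true values.

On this event, $\theta_i^u$ is arbitrarily small after $n+1$ senses, if $n$ is large enough. Optimistic thresholds are bounded, so the optimistic increment $\theta G$ of every other channel is bounded below. Replacing $i$ by an unused channel then improves any order, and $i$ is never sensed again.

But if the regret were $o(L)$ along a subsequence, (2) would make $i$ sensed linearly often with probability tending to one. This is a contradiction.

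For the second claim, apply the law of the iterated logarithm. With probability tending to one, every estimate from at most $t$ samples is within half its confidence radius. Then $\gamma_i^u\ge\gamma_i$ and $\theta_i^u\ge\theta_i+c\sqrt{\log t/t}$ for every $i$.

A wrong order loses a constant. With the right order, $\Lambda_K$ is overestimated by at least $c\sqrt{\log t/t}$. As in (18), the decision at step $K-1$ then loses at least $c\log t/t$. Summing over $t$ proves the claim. ∎

The regret curves in [1] have $N=K$, so the first claim does not conflict with them.

### C. Discussion

*1) How much to raise the thresholds:* Yang *et al.* observe that higher thresholds increase exploration, without quantifying the tradeoff. Let $(w,\pi)$, with $w>0$, attain $\operatorname{cost}(n)$, and let $y$ attain (4). Then

$$w\Delta(\mu,\pi)=y\cdot n\le w\,y\cdot q(\mu,\pi)\le w\Delta(\mu,\pi).$$

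So $\pi$ maximizes $V+y\cdot q$. Cheapest exploration is therefore optimal stopping with a bonus $y_i$ for sensing channel $i$. One adds that bonus to the recursion for $\Lambda_k$ in (16).

*2) The exceptional set:* It cannot be removed from Theorem 1(b). For *s*-SPA with $N=K\ge2$, fix a regular $\mu^\circ$. Modify tracking to play $\pi_{\mu^\circ}$ whenever the estimate is within $t^{-1/4}$ of $\mu^\circ$, as in Hodges' superefficient estimator. The proof of Lemma 4 then gives regret $o(\log L)$ at $\mu^\circ$, and the same bound as before at a.e. other parameter.

## VII. Conclusion

For exponential-family probing systems with bounded parameters and an a.e. unique optimum, the costs of ruling out unused channels and of tuning the strategy in use add exactly, at almost every parameter. For Rayleigh *s*-SPA, this determines the optimal logarithmic regret. Its constant is polylogarithmic in the number of channels when they all fit in a slot.

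The result is asymptotic, and the policy is not claimed to be computationally efficient. Finite-time versions, nonparametric fading laws, and systems with several optimal profiles are not covered.
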